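# A sharp relaxation threshold for local index selection in generalized high-index saddle dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized high-index saddle dynamics is designed to compute equilibria of a prescribed index $k$ in non-gradient systems. We ask whether an equilibrium of another index can attract it. The answer depends on the relaxation parameters $\beta$ of the position and $\gamma$ of the directions. Our results are local: they concern smooth fields, hyperbolic equilibria with generic spectrum, initial directions near the leading invariant subspaces, and small step sizes. If $\gamma\le\beta$, the dynamics and its Euler discretization are attracted by equilibria of index $k$ and almost always leave the others. If $\gamma>\beta$, this fails in every dimension $N$ and for every $1\le k<N$. There are then open sets of fields with an equilibrium of index $k\pm1$ that attracts the Euler scheme for every sufficiently small step size, at a rate that we compute. On one such set the equilibrium also attracts the continuous dynamics. On another, almost all nearby exact solutions leave it.

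## 1. Introduction

The solution landscape of a system $\dot x=F(x)$ arranges its equilibria by index, that is, by the number of eigenvalues of the Jacobian with positive real part. To construct it, one needs a method that finds equilibria of a given index and leaves the others. The gentlest ascent dynamics [2] and its simplified form [3] were designed for index one. The high-index saddle dynamics (HiSD) [13] treats any index in gradient systems, and the generalized high-index saddle dynamics (GHiSD) [12] extends it to non-gradient systems.

For gradient systems there is a substantial theory. Zhang, Zhang and Zheng [14] proved first-order error estimates for the Euler scheme on finite time intervals and indicated their extension to GHiSD. Local convergence of discrete HiSD was proved in [8], and nonlinear asymptotic stability of continuous HiSD in [10]. Levitt and Ortner [7] showed that saddle searches can cycle near eigenvalue crossings of the Hessian.

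For non-gradient systems, the closest results are [3, Theorem 1] and [12, Theorem 2.1]. When the leading eigenvalues are real and distinct, they identify the linearly stable *stationary points* of the search dynamics with saddles of the prescribed index. It is also remarked in [12] that a saddle of the correct index can be found when its unstable eigenvalues are complex.

These results do not exclude convergence to a wrong equilibrium, because the position may converge while the directions keep rotating. Finite-time error estimates do not exclude it either. Moreover, in [14] HiSD carries two relaxation parameters $\beta$ and $\gamma$, while GHiSD is written with $\beta=\gamma=1$. This looks like a harmless normalization. An arbitrary ratio is allowed in [3, Remark 1], and the algorithm in [12] has two independent step sizes.

In this paper we show that $\gamma=\beta$ is exactly the largest ratio at which the index is selected correctly. For hyperbolic equilibria satisfying a generic spectral condition, and initial directions near the leading invariant subspaces, we prove the following.

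- If $\gamma\le\beta$, an equilibrium of index $k$ is attracting and every other equilibrium is avoided. This holds for GHiSD and for its Euler scheme with small steps (Theorem 4.4).
- If $\gamma>\beta$, there is an open set of Jacobians of index $k-1$, and one of index $k+1$, for which the equilibrium attracts the scheme for every sufficiently small step size (Theorem 4.5 and Corollary 4.6).
- For $\gamma>\beta$, the continuous dynamics is attracted by such an equilibrium for one open set of fields and avoids it for another (Theorem 6.1).

The critical situation arises when the $k$-th and $(k+1)$-st eigenvalues form a conjugate pair. The last direction then rotates in a plane, and the position obeys a periodic linear equation there. We show that its period map always preserves area. For $\gamma\le\beta$, a sign structure in the rotating frame makes this map hyperbolic. For $\gamma>\beta$ it can be elliptic, and stability is then decided by the discretization error or by the nonlinear terms. The remaining tools are classical: modified equations [4], flows on invariant subspaces [9], invariant cones [11] and center manifolds [1, 5]. The notion of avoidance follows the one used in optimization [6].

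Section 2 gives the formulation. Section 3 treats the planar index-1 problem, and Section 4 the general case. Section 5 contains two examples. Section 6 studies the nonlinear terms in the continuous dynamics, and Section 7 concludes.

## 2. Formulation of generalized high-index saddle dynamics

Let $F:\mathbb R^N\to\mathbb R^N$ be smooth, let $J=DF$, and let $1\le k\le N-1$. The directions form a frame $V=[v_1,\dots,v_k]$ in $\mathrm{St}=\{V\in\mathbb R^{N\times k}:V^\top V=I\}$. With relaxation parameters $\beta,\gamma>0$, GHiSD reads

$$
\dot x=\beta(I-2VV^\top)F(x),\qquad \dot V=\gamma\big(J(x)V-VB(x,V)\big).\tag{2.1}
$$

Here $B$ is upper triangular, with $B_{ii}=v_i^\top Jv_i$ and $B_{ji}=v_j^\top(J+J^\top)v_i$ for $j<i$. Writing $\mathrm{GS}$ for Gram–Schmidt orthonormalization, we consider the explicit Euler schemes

$$
\begin{aligned}
x_n&=x_{n-1}+\tau\beta(I-2V_{n-1}V_{n-1}^\top)F(x_{n-1}),\\
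V_n&=\mathrm{GS}\Big(V_{n-1}+\tau\gamma\big(J(x_{n-1})V_{n-1}-\chi V_{n-1}B(x_{n-1},V_{n-1})\big)\Big),
\end{aligned}\tag{2.2}
$$

with $\chi\in\{0,1\}$. The choice $\chi=1$ is the scheme of [14, Section 6], with the factor $\tau$ restored in front of the sum in its direction update. The choice $\chi=0$ is the power-type update of [12, (2.25)]; see also [15].

Rescaling $t$ and $\tau$, we assume from now on that

$$\beta=1,\qquad \gamma=r>0.$$

Let $x_*$ be an equilibrium of $F$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A=J(x_*)$, counted with multiplicity and ordered by decreasing real part.

**Assumption A.** No $\lambda_i$ lies on the imaginary axis, and one of the following holds.

- *Gap case:* $\operatorname{Re}\lambda_k>\operatorname{Re}\lambda_{k+1}$.
- *Split case:* $\lambda_k,\lambda_{k+1}=a\pm i\omega$ with $\omega>0$, and no other $\lambda_i$ has real part $a$.

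This assumption holds for an open and dense set of matrices. The split case cannot occur in a gradient system.

We place $x_*$ at the origin. Let $a_1>a_2>\cdots$ be the distinct real parts of the eigenvalues. Choose an orthonormal basis in which $A$ is block upper triangular, with the spectrum of the $l$-th diagonal block $D_l$ on the line $\operatorname{Re}\lambda=a_l$. The first $l$ blocks span an invariant subspace $W_l$ of dimension $d_l$. Define the set of *leading frames* $\mathcal L$ and the set $\mathcal K$ by

$$
\mathcal L=\{V\in\mathrm{St}:\ v_i\in W_l\text{ whenever } i\le d_l\},\qquad \mathcal K=\{0\}\times\mathcal L .
$$

The compact manifold $\mathcal L$ consists of the first $k$ columns of the block diagonal orthogonal matrices. Both $B$ and $\mathrm{GS}$ act by upper triangular matrices on the right, so $\mathcal K$ is invariant under (2.1) and (2.2).

At $x=0$, the directions follow the *frozen flow* $V(t)=\mathrm{GS}(e^{rAt}V(0))$, which carries almost every frame toward $\mathcal L$. The standard starting values of the upward and downward searches in [12] are a small perturbation of an equilibrium together with its leading directions. They therefore lie near $\mathcal K$.

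**Definition.** For (2.1) or (2.2), the equilibrium $x_*$ is *attracting* if $\mathcal K$ is asymptotically stable. It is *avoided* if there are a ball $B_\delta$ about $x_*$ and a neighborhood $\mathcal V$ of $\mathcal L$ such that the position leaves $B_\delta$ for almost every initial value in $B_\delta\times\mathcal V$.

These two properties exclude each other. Below, $Q$ denotes a positive constant that may change between occurrences. The meaning of "$\tau$ sufficiently small" may depend on $F$, $x_*$, $k$ and $r$. We shall use the following elementary fact several times.

**Lemma 2.1.** *Consider uniformly bounded block triangular matrices with $p$ diagonal blocks. Suppose that every product of $j$ consecutive matrices has diagonal blocks bounded by $Qq^j$, where $q>0$. Then every product of $n$ consecutive matrices is bounded by $Q'(1+n)^{p-1}q^n$.*

*Proof.* Expand the product. Each nonzero term contains at most $p-1$ off-diagonal factors, and there are $O((1+n)^{p-1})$ ways to place them. ∎

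## 3. Analysis for index-1 saddle dynamics in the plane

In this section $N=2$, $k=1$ and $F(x)=A_0x$, where $A_0$ has eigenvalues $a\pm i\omega$ with $\omega>0$. The value $a=0$ is allowed here. In a suitable orthonormal basis,

$$
A_0=\begin{pmatrix}a&\nu-w\\ \nu+w&a\end{pmatrix},\qquad \nu\ge0,\qquad w=\sqrt{\omega^2+\nu^2}.
$$

The matrix is normal exactly when $\nu=0$. Put

$$v=(\cos\theta,\sin\theta)^\top,\qquad v_\perp=(-\sin\theta,\cos\theta)^\top,\qquad b(\theta)=w+\nu\cos2\theta,$$

so that $0<b<2w$. With a prime denoting $d/d\theta$, the matrix of $A_0$ in the basis $(v,v_\perp)$ is

$$
\begin{pmatrix}a-b'/2&b-2w\\ b&a+b'/2\end{pmatrix}.\tag{3.1}
$$

Thus (2.1) becomes

$$
\dot\theta=rb(\theta),\qquad \dot x=L(\theta)x,\qquad L=(I-2vv^\top)A_0.\tag{3.2}
$$

We shall need the elementary integrals

$$
\int_0^\pi\frac{d\theta}{b}=\frac{\pi}{\omega},\qquad \int_0^\pi\frac{b'^2}{b}\,d\theta=4\pi(w-\omega).\tag{3.3}
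$$

The first shows that $\theta$ advances by $\pi$ in time $T_0=\pi/(r\omega)$. Hence $L(\theta(t))$ has period $T_0$.

### 3.1. Floquet multipliers

Let $M$ be the period map of the position equation in (3.2), and put $\Delta=-\operatorname{tr}M$. This number does not depend on $\theta(0)$, and it is continuous in $(a,\omega,\nu,r)$.

**Lemma 3.1.** *For every $r>0$ we have $\det M=1$. Moreover:*

1. *If $r\le1$, then $\Delta\ge2\cosh(aT_0)$.*
2. *If $\nu=0$, then $|\Delta|<2$ if and only if $a^2<(r^2-1)\omega^2$. In this case the eigenvalues of $M$ are $-e^{\pm i\pi s}$, where*
$$s=\Big(1-\frac{a^2+\omega^2}{r^2\omega^2}\Big)^{1/2}.$$

*Proof.* Write $x=b^{1/(2r)}(y_1v+y_2v_\perp)$. We have $\dot v=rb\,v_\perp$, $\dot v_\perp=-rb\,v$ and $\frac{d}{dt}\log b^{1/(2r)}=b'/2$. Together with (3.1), this gives

$$
\dot y=\begin{pmatrix}-a&2w+(r-1)b\\ (1-r)b&a\end{pmatrix}y.\tag{3.4}
$$

Let $U(t)$ be the fundamental matrix of (3.4) with $U(0)=I$. After time $T_0$, the function $b$ returns to its initial value, while $v$ and $v_\perp$ change sign. Hence $M$ is similar to $-U(T_0)$. The matrix in (3.4) has zero trace, so $\det M=1$.

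If $r\le1$, both off-diagonal entries in (3.4) are nonnegative. Then $U(t)$ has nonnegative entries, so $\dot U_{11}\ge-aU_{11}$ and $\dot U_{22}\ge aU_{22}$. Therefore $\Delta=\operatorname{tr}U(T_0)\ge e^{-aT_0}+e^{aT_0}$.

If $\nu=0$, then $b=w=\omega$. The matrix in (3.4) is constant, and its square is $(a^2-(r^2-1)\omega^2)I$. If this scalar is nonnegative, then $\Delta\ge2$. Otherwise the matrix has eigenvalues $\pm ir\omega s$ with $0<s<1$, which proves the second assertion. ∎

### 3.2. Damping by the explicit Euler scheme

When $|\Delta|<2$, the nonzero solutions of (3.2) stay bounded away from zero and infinity. The next lemma measures the change caused by discretization. Define

$$
\sigma=a^2+\omega^2+2(1-\chi r)\,\omega(w-\omega).\tag{3.5}
$$

Note that $\sigma>0$ whenever $\chi=0$ or $\nu=0$.

**Lemma 3.2.** *Suppose $|\Delta|<2$. For $\tau$ sufficiently small, every solution of (2.2) satisfies*

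$$
Q^{-1}e^{-(\sigma/2+Q\tau)\tau^2n}\|x_0\|\le\|x_n\|\le Qe^{-(\sigma/2-Q\tau)\tau^2n}\|x_0\|,\qquad n\ge0,
$$

*where $Q$ is independent of $n$, $\tau$ and the initial values.*

*Proof.* By (3.1), the new direction before normalization is

$$\big(1+(1-\chi)r\tau(a-b'/2)\big)v+r\tau b\,v_\perp.$$

One step of the scheme is therefore

$$
\theta\mapsto\theta+\tau rb-\tau^2(1-\chi)r^2b\,(a-b'/2)+O(\tau^3),\qquad x\mapsto(I+\tau L)x.
$$

Introduce the modified system

$$
\dot\theta=rb+\tau g,\qquad \dot x=(L+\tau L_1)x,\tag{3.6}
$$

where

$$
g=-r^2b\big((1-\chi)a+\chi b'/2\big),\qquad L_1=-\tfrac12(L^2+rbL').
$$

By Taylor expansion, its time-$\tau$ map agrees with one step of the scheme up to $O(\tau^3)$ in $\theta$ and $O(\tau^3)\|x\|$ in $x$.

Let $M_\tau$ be the solution operator for $x$ in (3.6) as $\theta$ runs from $0$ to $\pi$. The time this takes is $T_\tau=T_0+O(\tau)$. Since $\operatorname{tr}L=b'$ and $\det L=-(a^2+\omega^2)$, we have

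$$\operatorname{tr}L_1=-\tfrac12b'^2-(a^2+\omega^2)-\tfrac12rbb''.$$

The functions $b'/b$ and $b''$ have zero integral over $[0,\pi]$. Liouville's formula and (3.3) thus give

$$
\begin{aligned}
\log\det M_\tau&=\int_0^\pi\frac{b'+\tau\operatorname{tr}L_1}{rb+\tau g}\,d\theta\\
&=\frac\tau r\int_0^\pi\frac{\frac12(\chi r-1)b'^2-(a^2+\omega^2)}{b}\,d\theta+O(\tau^2)\\
&=-\tau T_0\sigma+O(\tau^2).
\end{aligned}
$$

Set $\mu_\tau=(\log\det M_\tau)/(2T_\tau)=-\sigma\tau/2+O(\tau^2)$.

Because $|\Delta|<2$, the matrix $M_\tau$ has no real eigenvector for small $\tau\ge0$. Hence $|x|_0=|\det(x,M_\tau x)|^{1/2}$ is a norm, and it satisfies $|M_\tau x|_0=e^{\mu_\tau T_\tau}|x|_0$. Define norms $|\cdot|_\theta$ by requiring

$$|x(t)|_{\theta(t)}=e^{\mu_\tau t}|x(0)|_0$$

along the solutions of (3.6) with $\theta(0)=0$. Their squares are positive definite quadratic forms that are $\pi$-periodic in $\theta$ and smooth in $(\theta,\tau)$, including at $\tau=0$. The comparison of one step with (3.6) now yields

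$$|x_n|_{\theta_n}=e^{\mu_\tau\tau}\big(1+O(\tau^3)\big)\,|x_{n-1}|_{\theta_{n-1}}.$$

Multiplying these relations and using the uniform equivalence of the norms completes the proof. ∎

## 4. Analysis for index-$k$ saddle dynamics

We return to general $N$, $k$ and $F$, under Assumption A.

### 4.1. Linearization along the leading frames

Since $F(0)=0$, the derivative of the flow at a point of $\mathcal K$ is block triangular:

$$
(\xi,\Omega)\mapsto\big(X(t)\xi,\ C(t)\xi+Y(t)\Omega\big).\tag{4.1}
$$

Here $Y$ is the derivative of the frozen flow, and $X$ is the solution operator of

$$
\dot\xi=\big(I-2V(t)V(t)^\top\big)A\xi.\tag{4.2}
$$

The scheme has the same structure, with $X$ replaced by products of the matrices $I+\tau(I-2V_nV_n^\top)A$.

In the gap case, group the diagonal blocks of $A$ into $A_+$ and $A_-$, of sizes $k$ and $N-k$. The matrix in (4.2) is then constant and block upper triangular, with diagonal blocks $-A_+$ and $A_-$.

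In the split case, group them into $A_+$, $A_0$ and $A_-$, of sizes $k-1$, $2$ and $N-k-1$. Empty blocks are omitted. On $\mathcal L$, the first $k-1$ directions span the first block, and $v_k$ is a unit vector $v$ in the second. The matrix in (4.2) is block upper triangular, with diagonal blocks

$$
-A_+,\qquad (I-2vv^\top)A_0,\qquad A_-.\tag{4.3}
$$

The vector $v$ follows the planar dynamics of Section 3. This is also true for the scheme, because Gram–Schmidt removes the component of the updated $v_k$ in the first block. We define $\Delta$ and $\sigma$ from this matrix $A_0$.

Call a matrix *stable* if its spectrum lies in the open left half-plane. The blocks $-A_+$ and $A_-$ are both stable exactly when the index is $k$ in the gap case, and exactly when it is $k\pm1$ in the split case. Otherwise, by hyperbolicity, one of them has an eigenvalue with positive real part.

### 4.2. Auxiliary estimates

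At $V\in\mathrm{St}$, the derivative of $\mathrm{GS}$ fixes the tangent vectors of $\mathrm{St}$ and annihilates $VR$ for upper triangular $R$. Hence both versions of (2.2) are smooth one-step methods consistent with (2.1), and their derivatives are consistent with its variational equation.

For fixed $T>0$, let $G_0$ be the time-$T$ map of (2.1), and let $G_\tau$ consist of $\lceil T/\tau\rceil$ steps of (2.2). The convergence theorem for one-step methods gives

$$
G_\tau\to G_0\quad\text{in } C^1\text{ near }\mathcal K\quad\text{as }\tau\to0.\tag{4.4}
$$

**Lemma 4.1.** *For every $\varepsilon>0$ we have $\|Y(t)\|\le Q_\varepsilon e^{\varepsilon t}$, uniformly on $\mathcal L$. For every sufficiently large $T$ there is a neighborhood of $\mathcal K$ on which, for all small $\tau\ge0$, the image $(\hat x,\hat V)=G_\tau(x,V)$ satisfies*

$$
\operatorname{dist}(\hat V,\mathcal L)\le\tfrac12\operatorname{dist}(V,\mathcal L)+Q\|x\|.\tag{4.5}
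$$

*Proof.* Complete $V\in\mathcal L$ to a block diagonal orthogonal matrix $Z$, and take the QR factorization $e^{rAt}Z=Z(t)R(t)$. Then $Z(t)$ is block diagonal, and the diagonal blocks of $R$ are $R_l=Z_l(t)^\top e^{rD_lt}Z_l$.

Write a tangent vector at $Z$ as $Z(S-S^\top)$, with $S$ strictly lower triangular. Differentiating the factorization shows that $S$ evolves into the strictly lower triangular part of $RSR^{-1}$.

Order the blocks $S_{ml}$, $m\ge l$, by $m-l$. The evolution is then block triangular. Its diagonal parts are $S_{ml}\mapsto R_mS_{ml}R_l^{-1}$, followed by taking the strictly lower part when $m=l$. Their norms are at most $Q_\varepsilon e^{(r(a_m-a_l)+\varepsilon)t}$.

The blocks with $m=l$ are tangent to the manifold of block diagonal orthogonal matrices. For all other blocks, $a_m<a_l$. By Lemma 2.1, the full derivative grows subexponentially, and its normal part decays exponentially. Taking the first $k$ columns is a submersion that commutes with the flow and maps this manifold onto $\mathcal L$. Both bounds therefore pass to $Y$.

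Choose $T$ so large that the normal part of $Y(T)$ has norm at most $1/4$. The map $G_\tau(0,\cdot)$ preserves $\mathcal L$. Expanding it at the point of $\mathcal L$ nearest to $V$ and using (4.4) gives (4.5) for $x=0$. The uniform Lipschitz bound in $x$ gives the general case. ∎

**Lemma 4.2.** *There is $\mu_0>0$ such that the following holds for small $\tau$. Suppose that the products of $n$ consecutive matrices $I+\tau(I-2V_jV_j^\top)A$ are $O(e^{-\mu n\tau})$, uniformly on $\mathcal L$, where $0<\mu\le\mu_0$. Then $x_*$ is attracting for (2.2), and orbits starting near $\mathcal K$ satisfy $\|x_n\|=O(e^{-\mu'n\tau})$ for every $0<\mu'<\mu$. Likewise, $x_*$ is attracting for (2.1) if $X(t)$ decays exponentially, uniformly on $\mathcal L$.*

*Proof.* Fix $T$ as in Lemma 4.1 and put $\mu_0=(\log2)/(2T)$. By (4.5), the derivative of the frozen scheme contracts normally to $\mathcal L$ at rate at least $\mu_0$.

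By the triangular structure and Lemma 2.1, there is $n_0$ such that the derivative of $n_0$ steps has norm less than $e^{-\mu'n_0\tau}$ on the normal bundle of $\mathcal K$. Since $\mathcal K$ is a compact invariant manifold, Taylor's formula shows that $n_0$ steps reduce the distance to $\mathcal K$ by this factor in a neighborhood of $\mathcal K$. Iterating proves the assertion. The proof for the flow is the same. ∎

**Lemma 4.3.** *If the constant or periodic equation (4.2) has a Floquet exponent with positive real part, then $x_*$ is avoided by (2.1), and by (2.2) for small $\tau$. The sets $B_\delta$ and $\mathcal V$ can be chosen independently of $\tau$.*

*Proof.* Floquet theory gives nonzero projections $\Pi(V)$, continuous on $\mathcal L$ and invariant under (4.2), and a number $\mu>0$ such that

$$
\|X(t)\Pi\xi\|\ge Q^{-1}e^{2\mu t}\|\Pi\xi\|,\qquad \|X(t)(I-\Pi)\xi\|\le Qe^{\mu t}\|(I-\Pi)\xi\|.
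$$

By Lemma 4.1 we may also assume $\|Y(t)\|\le Qe^{\mu t}$. Choose $T$ so large that (4.5) holds and $Q^{-1}e^{2\mu T}\ge4(K+1)$, where $K=Qe^{\mu T}$. Then choose $\varepsilon>0$ with $2\varepsilon\|C(T)\|\le1$ on $\mathcal L$.

For a vector $(\xi,\Omega)$ put

$$p=\|\Pi\xi\|,\qquad q=\|(I-\Pi)\xi\|+\varepsilon\|\Omega\|.$$

In the cone $q\le p$ we have $\|\xi\|\le2p$, and the norm of the vector is comparable to $p$. By (4.1), the image of a vector in this cone satisfies

$$
\hat p\ge4(K+1)p,\qquad \hat q\le Kq+\varepsilon\|C(T)\|\,\|\xi\|\le(K+1)p.
$$

Extend $\Pi$ to a neighborhood of $\mathcal L$ through the nearest point of $\mathcal L$. Consider two points close to $\mathcal K$ and to each other, whose difference lies in the cone at the first point. This difference is tangent to $\mathbb R^N\times\mathrm{St}$ up to a quadratic error. By uniform continuity and (4.4), for all small $\tau\ge0$ the difference of their images under $G_\tau$ satisfies

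$$
\hat p\ge2(K+1)p\ge\hat q.\tag{4.6}
$$

Choose $\mathcal V$ and $\delta$ small. By (4.5), an orbit that starts in $B_\delta\times\mathcal V$ and whose position stays in $B_\delta$ remains close to $\mathcal K$. Suppose that the initial difference of two such orbits lies in the cone. At every iterate $p\le Q\delta$, so the two points remain close as long as their difference lies in the cone. Hence (4.6) applies indefinitely, and $p$ at least doubles each time. This forces the initial difference to vanish.

Fix $V\in\mathcal V$ and a nonzero vector in the range of $\Pi(V)$. Every line parallel to that vector contains at most one initial position whose orbit stays in $B_\delta$. By Fubini's theorem, the Borel set of all such initial values has measure zero. ∎

### 4.3. Index selection

**Theorem 4.4.** *Suppose Assumption A holds. The following statements hold for (2.1), and for both schemes (2.2) with $\tau$ sufficiently small.*

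1. *If $x_*$ has index $k$, it is attracting for every $r>0$.*
2. *If $x_*$ has another index, it is avoided, except possibly when the split case holds, the index is $k\pm1$ and $|\Delta|\le2$.*
3. *If $r\le1$ and the index of $x_*$ differs from $k$, then $x_*$ is avoided.*

*Proof.* If the index is $k$, the gap case holds and the constant matrix in (4.2) is stable. Lemma 4.2 gives the first statement.

Suppose the index differs from $k$ and the exception does not occur. By Section 4.1 there are two possibilities. Either $-A_+$ or $A_-$ has an eigenvalue with positive real part, or the split case holds with $|\Delta|>2$. In the latter case $\det M=1$ implies that $M$ has an eigenvalue of modulus greater than one. In both cases Lemma 4.3 applies.

Finally, in the split case with $r\le1$, Lemma 3.1 and $a\ne0$ give $\Delta>2$. The exception is therefore impossible. ∎

**Theorem 4.5.** *Suppose Assumption A holds in the split case, $x_*$ has index $k\pm1$, $|\Delta|<2$, and $\sigma>0$. The last condition is automatic for $\chi=0$. Then $x_*$ is attracting for (2.2) for every sufficiently small $\tau$. Orbits starting near $\mathcal K$ satisfy*

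$$
\|x_n-x_*\|\le Q_\tau\,e^{-(\sigma/2-Q\tau)\tau^2n}.
$$

*Here $Q$ is independent of $\tau$, while $Q_\tau$ and the neighborhood of $\mathcal K$ may depend on it.*

*Proof.* The blocks $-A_+$ and $A_-$ in (4.3) are stable, so their Euler iterates are bounded by $Qe^{-cn\tau}$ for some $c>0$. Lemma 3.2 bounds the middle block by $Qe^{-(\sigma/2-Q\tau)\tau^2n}$, which is the slowest of the three rates for small $\tau$. Apply Lemma 2.1 and then Lemma 4.2. Enlarging $Q$ absorbs the polynomial factor and the loss from $\mu$ to $\mu'$. ∎

The lower bound in Lemma 3.2 shows that the coefficient $\sigma/2$ cannot be improved. For $\chi=0$, the two theorems classify all equilibria satisfying Assumption A, apart from those of index $k\pm1$ with $|\Delta|=2$.

**Corollary 4.6.** *Let $r>1$, $1\le k<N$ and $m\in\{k-1,k+1\}$. There is a nonempty open set of matrices such that every equilibrium with Jacobian in this set satisfies Assumption A, has index $m$, and attracts both schemes (2.2) for all sufficiently small $\tau$.*

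*Proof.* Take $A_0$ with $\nu=0$, $\omega=1$ and $0<a^2<r^2-1$, where $a$ has the sign of $m-k$. For $\Lambda>|a|$, put

$$A=\operatorname{diag}(\Lambda I_{k-1},\,A_0,\,-\Lambda I_{N-k-1}).$$

This matrix has index $m$ and is in the split case. Lemma 3.1 gives $|\Delta|<2$, and $\sigma=a^2+1$ for both values of $\chi$.

The invariant subspaces of dimensions $k-1$ and $k+1$ depend continuously on $A$. So do $a$, $\omega$, $\nu$, $\Delta$ and $\sigma$. The hypotheses of Theorem 4.5 therefore hold in a neighborhood of $A$. ∎

Thus the condition $r\le1$ in Theorem 4.4 is sharp. In the situation of Corollary 4.6, a downward or upward search started with the leading directions and a sufficiently small perturbation returns to the equilibrium it was meant to leave.

## 5. Examples

**Example 1: Global convergence to a source.** Identify $\mathbb R^2$ with $\mathbb C$, and take $k=1$, $\chi=1$ and $F(z)=\lambda z$ with $\lambda=a+i\omega$. The reflection $I-2vv^\top$ acts as $u\mapsto-v^2\bar u$. The variable $y_n=z_n\bar v_n$ satisfies exactly

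$$
y_n=e^{-i\alpha}\big(y_{n-1}-\tau\bar\lambda\bar y_{n-1}\big),\qquad \alpha=\arctan(r\tau\omega).
$$

This real-linear map has trace $2\cos\alpha$ and determinant $1-\tau^2|\lambda|^2$. Its eigenvalues are nonreal, with modulus $(1-\tau^2|\lambda|^2)^{1/2}$, precisely when

$$\tau^2<|\lambda|^{-2}-(r\omega)^{-2}.$$

Take $\lambda=1+i$ and $r=2$. The index-1 scheme then converges to the index-2 equilibrium from every initial value and for every $0<\tau<1/2$. By Lemma 3.1, every exact solution with $z(0)\ne0$ is bounded and stays away from the origin. In particular, the finite-time error estimate cannot be made uniform in time for these bounded solutions.

**Example 2: A weakly damped double well.** Let $k=1$ and

$$F(q,p)=\big(p,\ \tfrac12(q-q^3)-\epsilon p\big),\qquad 0<\epsilon<2.$$

The origin is the index-1 saddle. The points $(\pm1,0)$ are sinks with Jacobian $\begin{pmatrix}0&1\\-1&-\epsilon\end{pmatrix}$, and at each sink $\mathcal L$ is the whole unit circle.

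For $r\le1$, both sinks are avoided by Theorem 4.4. Now fix $r>1$. At $\epsilon=0$ we have $a=\nu=0$ and $\omega=1$, so $|\Delta|<2$ and $\sigma=1$. These inequalities persist for small $\epsilon>0$. By Theorem 4.5, both sinks then attract the index-1 scheme for all sufficiently small $\tau$.

## 6. Extension to the nonlinear continuous dynamics

When $|\Delta|<2$, Lemma 3.1 keeps two multipliers on the unit circle under every small perturbation of $F$. The nonlinear terms can therefore determine the behavior of (2.1) on open sets of fields. We use the following standard consequence of center manifold and normal form theory; see [1] and [5, Chapters 4 and 5].

**Lemma 6.1.** *Let a smooth local diffeomorphism have a fixed point with simple multipliers $e^{\pm i\phi}$, where $e^{ij\phi}\ne1$ for $1\le j\le4$, and with all other multipliers inside the unit circle. In a suitable complex coordinate on a center manifold, its orbits satisfy*

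$$
|\zeta_{n+1}|=|\zeta_n|+\ell|\zeta_n|^3+O(|\zeta_n|^4).\tag{6.1}
$$

*With the critical eigenvector normalized, $\ell$ depends continuously on the derivatives up to order three at the fixed point. If $\ell<0$, the fixed point is asymptotically stable and nearby orbits converge as $O(n^{-1/2})$. If $\ell>0$, every orbit that stays sufficiently close to it lies on its strong stable manifold, which has codimension two.*

**Theorem 6.2.** *Let $r>1$, $1\le k<N$ and $m\in\{k-1,k+1\}$. There are smooth fields $F_1$ and $F_{-1}$ with the following properties. Every smooth $F$ sufficiently close to one of them in the $C^4$ norm on the closed unit ball has an equilibrium $x_*$ of index $m$ that satisfies Assumption A and attracts both schemes (2.2) for all sufficiently small $\tau$. Moreover:*

1. *If $F$ is close to $F_1$, then $x_*$ is attracting for (2.1), and orbits starting near $\mathcal K$ satisfy $\|x(t)-x_*\|=O(t^{-1/2})$.*
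2. *If $F$ is close to $F_{-1}$, then $x_*$ is avoided by (2.1).*

*Proof.* Choose $0<s<1/3$ so small that $r^2(1-s^2)>1$. Define $a$ by $a^2=r^2(1-s^2)-1$, with the sign of $m-k$. Let $\lambda=a+i$ and $\Lambda>|a|$. On $\mathbb R^{k-1}\times\mathbb C\times\mathbb R^{N-k-1}$ put

$$
F_c(p,z,q)=\big(\Lambda p,\ (\lambda+c|z|^2)z,\ -\Lambda q\big),\qquad c=\pm1.
$$

The assertion about the schemes follows from the implicit function theorem and the proof of Corollary 4.6.

*Reduction to a return map.* By (2.1), the projection $P=VV^\top$ satisfies

$$\dot P=r\big((I-P)JP+PJ^\top(I-P)\big).$$

Hence $(x,P)$ obeys a closed system, and $\mathcal K$ projects onto a periodic orbit $\Gamma$ of this system. By (4.1), (4.3) and the normal contraction in Lemma 4.1, the multipliers of its return map are the two eigenvalues of $M$ and others inside the unit circle.

For $F=F_c$, these two eigenvalues are $e^{\pm i\pi(1-s)}$. They satisfy the nonresonance condition of Lemma 6.1 because $0<s<1/3$. For nearby $F$ they remain nonresonant, and they remain on the unit circle because $\det M=1$ and $|\Delta|<2$.

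The return map depends continuously in $C^3$ on $F\in C^4$, and its fixed point on $\Gamma$ also varies continuously. Thus $\ell$ is continuous in $F$. We claim that $c\ell<0$ for $F=F_c$.

*The sign of $\ell$.* For $F_c$, consider the set on which $p=q=0$ and the range of $P$ is $\mathbb R^{k-1}\oplus\mathbb Rv$, with $v=e^{i\theta}$. This set is invariant, and its intersection with a cross-section is a center manifold. On it,

$$\dot z=-v^2(\bar\lambda+c|z|^2)\bar z,\qquad Jv=(\lambda+2c|z|^2)v+cz^2\bar v.$$

With $y=z\bar v=y_1+iy_2$, we obtain $\dot\theta=r(1+c\operatorname{Im}y^2)$ and

$$
\dot y=-\bar\lambda\bar y-iry+f(y),\qquad f(y)=-c\big(|y|^2\bar y+ir\,y\operatorname{Im}y^2\big).
$$

The linear part of this equation is $\frac12(\partial_2H,-\partial_1H)$, where

$$H=(r-1)y_1^2-2ay_1y_2+(r+1)y_2^2.$$

This quadratic form is positive definite, with determinant $r^2-1-a^2=(rs)^2$. Direct calculation gives

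$$
\operatorname{div}f=-2c(1+r)(y_1^2-y_2^2),\qquad \iint_{H\le E}(y_1^2-y_2^2)\,dy=\frac{\pi E^2}{2(rs)^3}.
$$

The linear flow runs along the ellipse $H=E$ with speed $\|\nabla H\|/2$, and $f$ is a relative perturbation of size $O(E)$. By the divergence theorem, the change of $H$ over one revolution starting on this ellipse is

$$
\oint_{H=E}\nabla H\cdot f\,dt+O(E^3)=2\iint_{H\le E}\operatorname{div}f\,dy+O(E^3)=-\frac{2\pi c(1+r)}{(rs)^3}E^2+O(E^3).
$$

A revolution takes time $2\pi/(rs)+O(E)$. Consequently, for small nonzero solutions, $|y(t)|^{-2}$ grows linearly in $|t|$ as $ct\to+\infty$. Since $\dot\theta=r+O(|y|^2)$, the return map has $|\zeta_n|^{-2}$ comparable to $|n|$ as $cn\to+\infty$.

On the other hand, (6.1) gives $|\zeta_n|^{-2}=-2\ell n+o(|n|)$ along these orbits. Hence $c\ell<0$, and this inequality persists for nearby $F$.

*Return to the frames.* Near $F_1$, Lemma 6.1 shows that $\Gamma$ is asymptotically stable, with the stated rate. Estimate (4.5) with $\tau=0$ then shows that $\mathcal K$ is asymptotically stable.

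Near $F_{-1}$, estimate (4.5) shows that an orbit starting near $\mathcal K$, whose position stays near $x_*$, has its projection near $\Gamma$ for all time. By Lemma 6.1, this projection lies on the strong stable manifold of $\Gamma$, which has codimension two. Its preimage under the submersion $(x,V)\mapsto(x,VV^\top)$ has measure zero. ∎

## 7. Conclusions

Near the leading frames of a generic hyperbolic equilibrium, GHiSD and its Euler schemes with small steps select the prescribed index whenever $\gamma\le\beta$. For every larger ratio this fails on open sets of fields, and reducing the step size does not remove the failure. If a larger ratio is used, a small value of $\|F(x_n)\|$ is not enough to certify the index. The attractors found here can be detected by the residual $\|(I-VV^\top)JV\|$, which equals $b(\theta)\ge w-\nu>0$ on them and vanishes on $\mathcal K$ at a saddle of index $k$.

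Several cases remain open. We have not treated the boundary $|\Delta|=2$, spectra that violate Assumption A, or orbits whose directions stay away from $\mathcal L$. For $\chi=1$, we do not know whether $|\Delta|<2$ already implies $\sigma>0$. Finally, the analysis uses exact Jacobian–vector products, and their dimer approximation would require a separate study.
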